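# An Elementary Proof of the Rate–Distortion Bounds for Gaussian-Mixture CSI

Claude

*Autonomous unpublished manuscript*

**Abstract—** Channel state information (CSI) collected over several propagation regimes can be modeled as a Gaussian mixture. Park, Park, Park, and Lee showed that the rate–distortion (RD) function of this source lies between a conditional benchmark and that benchmark plus the amortized label entropy, and that one reverse-waterfilling level determines the benchmark. Existing proofs combine Shannon's lossy coding theorem, the RD function of a Gaussian vector, and optimality conditions for a convex program. We give a short proof that uses none of these. It rests on one explicit ratio of Gaussian densities. Summing the ratio over a codebook gives the converse. Using it as a change of measure reduces achievability to the fact that a specified one of $M+1$ i.i.d. points is strictly closest to a target with probability at most $1/(M+1)$. The common water level follows by averaging. The proof covers every distortion level, every state-coherence length, and singular covariances.

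## I. Introduction

A frequency-division duplex base station learns its downlink channel through a finite number of bits fed back by the user. With many antennas and subcarriers, the CSI vector has a large dimension $N$, and its covariance changes with the scattering geometry. Park *et al.* [1] describe this by a latent state $C$ that takes the value $c$ with probability $\pi_c$ and persists for $\tau$ feedback intervals. In state $c$, the CSI is Gaussian with covariance eigenvalues $\lambda_{c,1},\dots,\lambda_{c,N}$.

Their main result [1, Theorems 1–3 and Corollary 1] bounds the RD function $R^\star$ by

$$R_{\rm cond}(D)\le R^\star(D)\le R_{\rm cond}(D)+\frac{H(C)}{\tau N}.\tag{1}$$

Here $R_{\rm cond}$ is the optimal rate when both terminals know the state. It is given by one water level $\mu$:

$$R_{\rm cond}(D)=\frac1N\sum_{c,m}\pi_c\Big[\ln\frac{\lambda_{c,m}}{\mu}\Big]_+,\qquad D=\frac1N\sum_{c,m}\pi_c\min\{\lambda_{c,m},\mu\}.\tag{2}$$

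Rates and entropies are in nats throughout; division by $\ln2$ converts them to bits.

We ask how much of RD theory these statements require. It turns out that they follow directly from the definition of a code.

### A. Related Work

Bounds of the form (1) go back to Gray's conditional RD theory [2], [3], as does the rule that the components operate at equal slopes. The proof in [1] quotes the RD function of each Gaussian component and differentiates it over changing sets of active eigenmodes. It then solves the Karush–Kuhn–Tucker (KKT) conditions and invokes the lossy and lossless coding theorems. The follow-up [4] takes the same route.

The shortest derivation we know is that of Enttsel and Corlay [5], for $\tau=1$. It combines Gray's results with the Gaussian vector formula [7, Theorem 10.3.3]. It concerns infima of mutual information, so a statement about codes also needs Shannon's theorem. Wang and Gündüz [6] use KKT conditions, optimal Gaussian codes, and channel simulation to attain Gray's sharper bound, in which the label entropy is replaced by a mutual information. That refinement is not part of [1], and we do not pursue it.

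Our ingredients have the following precedents. Lemma 1(a) is the Gaussian case of the dual feasibility condition of Berger [8] and Csiszár [9]. Kontoyiannis [10] and Kostina and Verdú [11] applied that condition directly to codes, and Le, Tan, and Motani [12] treated common side information. Lemma 1(b) describes the classical backward Gaussian channel [7]. The closest antecedent of Lemma 2 is the random-coding bound for average distortion in Polyanskiy and Wu [13, Ch. 25], which also uses a fallback codeword and a likelihood-ratio threshold. Their argument estimates the probability of missing a distortion ball and integrates over its radius. We replace this calculation by a symmetry argument, related to the rank method of Elkayam and Feder [14] and the Poisson matching lemma [15].

### B. Contributions

The theorems below are those of [1]. Our contribution is a proof with three simplifications.

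- **One kernel for both bounds:** A single scalar Gaussian calculation drives the converse and the achievability. The proof uses no mutual information, differential entropy, or single-letterization. The RD function of a Gaussian vector is obtained as the case of one state.

- **No allocation problem to solve:** Each water level gives a lower bound that is affine in the distortion. These bounds can be averaged over states, which removes the KKT analysis.

- **One covering argument for all states and modes:** We code the whole block at once, without sorting vectors by state or introducing typical sets. The label entropy appears when each state sequence receives a number of codewords proportional to its probability.

Beyond basic properties of Gaussian variables, we use the inequalities of Jensen and Cauchy–Schwarz and the weak law of large numbers. Kraft's inequality enters once, to send the labels explicitly.

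## II. Gaussian-Mixture CSI Model

### A. Source Model

Fix probabilities $\pi_1,\dots,\pi_K>0$ with sum one, and positive semidefinite matrices

$$\mathbf R_c=\mathbf U_c\operatorname{diag}(\lambda_{c,1},\dots,\lambda_{c,N})\mathbf U_c^{\mathsf H},\qquad \mathbf U_c\text{ unitary}.$$

A block has $n=\tau L$ CSI vectors, in $L$ groups of $\tau$. The group states $S=(C_1,\dots,C_L)$ are i.i.d. with law $(\pi_c)$ and entropy $H(C)=-\sum_c\pi_c\ln\pi_c$. Given $S$, the vectors $\mathbf h_1,\dots,\mathbf h_n$ are independent, and those in group $\ell$ have law $\mathcal{CN}(\mathbf 0,\mathbf R_{C_\ell})$. Write $X=(\mathbf h_1,\dots,\mathbf h_n)\in\mathbb C^{nN}$, and let $P_s$ be its law given $S=s$.

For $\mu>0$, define

$$r_c(\mu)=\frac1N\sum_{m=1}^N\Big[\ln\frac{\lambda_{c,m}}\mu\Big]_+,\qquad d_c(\mu)=\frac1N\sum_{m=1}^N\min\{\lambda_{c,m},\mu\},$$

with $[\ln0]_+=0$. Their averages $r(\mu)=\sum_c\pi_cr_c(\mu)$ and $d(\mu)=\sum_c\pi_cd_c(\mu)$ are the two right-hand sides in (2).

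### B. Waterfilling Kernel

Fix $\mu>0$ and a state sequence $s$. Express each CSI vector in the eigenbasis $\mathbf U_c$ of its state. This preserves distances, and under $P_s$ the $nN$ resulting coordinates are independent with laws $\mathcal{CN}(0,\lambda_i)$. Variance zero means a point mass at zero. In these coordinates, put $a_i=\max\{\lambda_i,\mu\}$ and

$$w_s(x,y)=\prod_{i=1}^{nN}\frac{a_i}{\mu}\exp\Big(\frac{|x_i|^2}{a_i}-\frac{|x_i-y_i|^2}{\mu}\Big).\tag{3}$$

Given $S=s$, take mutually independent variables

$$Y_i\sim\mathcal{CN}(0,[\lambda_i-\mu]_+),\qquad Z_i\sim\mathcal{CN}(0,\min\{\lambda_i,\mu\}),$$

and let $Q_s$ be the law of $Y$. The two variances add to $\lambda_i$, so we may realize the source as

$$X=Y+Z,\qquad \mathbb E\|Z\|^2=nN\,d(\mu).\tag{4}$$

No encoder observes $Y$ or $Z$; they serve only in the analysis.

**Lemma 1 (Properties of the kernel).**

(a) *For all $s$ and $y\in\mathbb C^{nN}$, $\ \int w_s(x,y)\,P_s(dx)\le1$.*

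(b) *Given $S=s$, the pair $(X,Y)$ has density $w_s$ with respect to $P_s\times Q_s$.*

(c) *If a random vector $\hat X$ has finite distortion $\Delta=\frac1{nN}\mathbb E\|X-\hat X\|^2$, then*

$$\frac1{nN}\,\mathbb E\ln w_S(X,\hat X)=r(\mu)+\frac{d(\mu)-\Delta}{\mu}.$$

*Proof.* The kernel and the laws in (a) and (b) are products, so it suffices to treat one coordinate. Let $\varphi_v$ denote the $\mathcal{CN}(0,v)$ density.

If $\lambda>\mu$, then $w(x,y)\varphi_\lambda(x)=\varphi_\mu(x-y)$, which is the density of $y+Z$. This gives (a) and (b).

If $\lambda\le\mu$, then $w(x,y)=\exp\big((2\operatorname{Re}(\bar yx)-|y|^2)/\mu\big)$. Here $Y=0$ and $w(x,0)=1$, which gives (b). Since $2\operatorname{Re}(\bar yX)\sim\mathcal N(0,2\lambda|y|^2)$,

$$\mathbb E\,w(X,y)=\exp\big((\lambda-\mu)|y|^2/\mu^2\big)\le1,$$

which gives (a).

For (c), take the logarithm of (3) and average, using $\ln(a_i/\mu)=[\ln(\lambda_i/\mu)]_+$ and $\lambda_i/a_i=\min\{\lambda_i,\mu\}/\mu$. ∎

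## III. CSI Compression Problem

### A. Feedback Codes

A code of size $M$ maps $X$ to an index in $\{1,\dots,M\}$, and maps the index to a reconstruction $\hat X\in\mathbb C^{nN}$. Its rate is $\frac1{nN}\ln M$ and its distortion is $\frac1{nN}\mathbb E\|X-\hat X\|^2$. In a *genie-aided* code, both maps may also depend on $S$.

As in [1], we take $n$ to be a multiple of $\tau$. This loses nothing: an incomplete last group can be reproduced by zero at vanishing cost, and the converse does not use divisibility.

### B. Achievability and RD Functions

A pair $(R,D)$ is *achievable* if, for every $\epsilon>0$ and all large $L$, some code has rate at most $R+\epsilon$ and distortion at most $D+\epsilon$. The infimum of the achievable rates is denoted by $R^\star(D)$ for ordinary codes and by $R_{\mathbf h|C}(D)$ for genie-aided codes. For the memoryless source $\mathcal{CN}(\mathbf0,\mathbf R_c)$ it is denoted by $R_c(D)$. The conditional benchmark of [1] is

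$$R_{\rm cond}(D)=\min_{D_c\ge0:\ \sum_c\pi_cD_c\le D}\ \sum_{c=1}^K\pi_cR_c(D_c).\tag{5}$$

Let $D_{\max}=\frac1N\mathbb E\|\mathbf h_1\|^2$. The function $d$ is continuous, tends to $0$ as $\mu\to0$, and equals $D_{\max}$ for large $\mu$. Hence every $D\in(0,D_{\max}]$ equals $d(\mu)$ for some $\mu>0$. We work in this range and treat the other values of $D$ in Remark 2.

**Remark 1 (The source when $\tau>1$):** The memoryless model of [1] is the case $\tau=1$. For $\tau>1$, the function $R^\star$ in (1) must refer to the source whose state persists for $\tau$ vectors, as it does here. If the memoryless RD function obeyed (1) for every $\tau$, it would equal $R_{\rm cond}$, and this fails in general [6, Corollary 2].

## IV. State-Matched Random Coding

We construct one codebook for each state sequence. The sizes are left adjustable, so that the construction serves both with and without the genie.

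**Lemma 2 (Covering by symmetry).** *Let $b_1,\dots,b_K>0$ satisfy $\sum_c\pi_c\ln b_c>\tau N r(\mu)$, and put $M_s=\prod_{\ell=1}^Lb_{s_\ell}$. There are codebooks $\mathcal B_s\subset\mathbb C^{nN}$, each consisting of the origin and at most $M_s$ other points, such that*

$$\limsup_{L\to\infty}\ \frac1{nN}\,\mathbb E\min_{y\in\mathcal B_S}\|X-y\|^2\le d(\mu).$$

*Proof.* Form each $\mathcal B_s$ from the origin and $\lfloor M_s\rfloor$ independent draws from $Q_s$, made independently of $(S,X,Y)$. Let $F$ be the event that $Y$ is strictly closer to $X$ than every drawn point of $\mathcal B_S$. This includes the case where no point is drawn. Off $F$, some drawn point is as close as $Y$; on $F$, we can use the origin. Thus

$$\min_{y\in\mathcal B_S}\|X-y\|^2\le\|Z\|^2+\|X\|^2\,\mathbf 1_F.$$

Average over the source and the codebooks. By (4) and Cauchy–Schwarz, applied to each $\|\mathbf h_t\|^2\mathbf 1_F$,

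$$\frac1{nN}\,\mathbb E\min_{y\in\mathcal B_S}\|X-y\|^2\le d(\mu)+\frac1N\sqrt{\mathbb E\|\mathbf h_1\|^4\;\mathbb P(F)}.$$

For each $L$, some realization of the codebooks does at least as well as this average. It remains to show that $\mathbb P(F)\to0$.

Let $\tilde{\mathbb P}$ be the law of the same experiment, except that $X\sim P_s$ and $Y\sim Q_s$ are independent given $S=s$. Under $\tilde{\mathbb P}$, given $(S,X)$, the point $Y$ and the drawn points of $\mathcal B_S$ are i.i.d. At most one of them is strictly closest to $X$, so by symmetry

$$\tilde{\mathbb P}(F\mid S)\le\frac1{\lfloor M_S\rfloor+1}\le\frac1{M_S}.$$

By Lemma 1(b), $\mathbb P$ has density $W=w_S(X,Y)$ with respect to $\tilde{\mathbb P}$. Hence, for every $\delta>0$,

$$\mathbb P(F)\le\mathbb P(W>\delta M_S)+\tilde{\mathbb E}\big[\delta M_S\mathbf 1_F\big]\le\mathbb P(W>\delta M_S)+\delta.$$

Under $\mathbb P$, the variable $\ln(W/M_S)$ is a sum of $L$ i.i.d. integrable terms, one for each group. By Lemma 1(c) with $\hat X=Y$, each term has mean $\tau Nr(\mu)-\sum_c\pi_c\ln b_c<0$. The weak law of large numbers gives $\mathbb P(W>\delta M_S)\to0$. Since $\delta$ is arbitrary, $\mathbb P(F)\to0$. ∎

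## V. Rate-Distortion Bounds

We first evaluate the genie-aided RD function. The three theorems and the corollary of [1] then follow, with their original numbering.

### A. RD Function with Known States

**Proposition 1 (Supporting lines).** *For all $\mu>0$ and $D\ge0$,*

$$R_{\mathbf h|C}(D)+\frac D\mu\ \ge\ r(\mu)+\frac{d(\mu)}\mu,\tag{6}$$

*with equality when $D=d(\mu)$.*

*Proof.* Take a genie-aided code of size $M$ and distortion $\Delta$. Given $S=s$, its reconstruction is one of $M$ fixed points $y_{s,1},\dots,y_{s,M}$. By Lemma 1(a),

$$\mathbb E\,w_S(X,\hat X)\le\sum_{k=1}^M\mathbb E\,w_S(X,y_{S,k})\le M.$$

Jensen's inequality and Lemma 1(c) now give

$$\frac{\ln M}{nN}\ge\frac1{nN}\,\mathbb E\ln w_S(X,\hat X)=r(\mu)+\frac{d(\mu)-\Delta}\mu,$$

which proves (6).

For equality, take any $R>r(\mu)$ and apply Lemma 2 with $b_c=e^{\tau NR}$. Each $\mathcal B_s$ has at most $1+e^{nNR}$ points. Sending the index of the point of $\mathcal B_S$ nearest to $X$ achieves $(R,d(\mu))$. ∎

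With $K=1$ the genie reveals nothing, so Proposition 1 includes the classical reverse-waterfilling formula $R_c(d_c(\mu))=r_c(\mu)$.

### B. Reverse-Waterfilling across Components

**Theorem 1 (Single global water level).** *If $D=d(\mu)$, then $R_{\rm cond}(D)=r(\mu)$. The unique minimizer in (5) is $D_c=d_c(\mu)$, $c=1,\dots,K$.*

*Proof.* Proposition 1, applied to component $c$ alone, gives

$$R_c(D_c)+\frac{D_c}\mu\ \ge\ r_c(\mu)+\frac{d_c(\mu)}\mu,\tag{7}$$

with equality at $D_c=d_c(\mu)$. Averaging with weights $\pi_c$ shows that every feasible allocation has rate at least $r(\mu)$. The allocation $D_c=d_c(\mu)$ is feasible and attains this rate.

For uniqueness, note that a minimizer must give equality in (7) for every $c$, because $\pi_c>0$. Inequality (7) holds at every water level, so we may regard both sides as functions of $t=1/\mu$. The left side is a line of slope $D_c$. The right side is

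$$\frac1N\sum_m\big([\ln(\lambda_{c,m}t)]_++\min\{\lambda_{c,m}t,1\}\big).$$

Its $m$th summand has derivative $\min\{\lambda_{c,m},1/t\}$ at every $t>0$, including the point where $\lambda_{c,m}t=1$. A line that touches a differentiable function from above is tangent to it. Therefore $D_c=d_c(\mu)$. ∎

### C. Genie-Aided Converse

**Theorem 2 (Genie-aided lower bound).** $R^\star(D)\ge R_{\mathbf h|C}(D)=R_{\rm cond}(D)$.

*Proof.* An ordinary code is a genie-aided code that ignores $S$, which gives the inequality. For $D=d(\mu)$, the last two quantities both equal $r(\mu)$, by Proposition 1 and Theorem 1. ∎

### D. Label-Aware Achievability

**Theorem 3 (Achievable upper bound).** *The rate*

$$R_{\rm GMTC}(D)=R_{\rm cond}(D)+\frac{H(C)}{\tau N}$$

*is achievable at distortion $D$ by ordinary codes. It is also achievable, as an expected rate, by an encoder that observes the labels and feeds them back losslessly.*

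*Proof.* Let $D=d(\mu)$ and $R>r(\mu)+H(C)/(\tau N)$. Put $b_c=\pi_ce^{\tau NR}$. Then

$$\sum_c\pi_c\ln b_c=\tau NR-H(C)>\tau Nr(\mu),$$

so Lemma 2 applies, with $M_s=\mathbb P(S=s)\,e^{nNR}$. The union $\bigcup_s\mathcal B_s$ has at most $1+\sum_sM_s=1+e^{nNR}$ points. The encoder sends the index of the point of this union nearest to $X$, which requires no knowledge of $S$. That point is at least as close as any point of $\mathcal B_S$, so $(R,D)$ is achievable. Now let $R\downarrow R_{\rm GMTC}(D)$.

For the second statement, send $S$ by a binary prefix code with lengths $\lceil-\log_2\mathbb P(S=s)\rceil$, which exists by Kraft's inequality. This costs at most $LH(C)+\ln2$ nats on average. Follow it by the genie-aided code of Proposition 1, and divide the total length by $nN=\tau LN$. ∎

The second statement is the label-aware Gaussian-mixture transform coding (GMTC) bound of [1]. The first supplies what the upper bound in (1) needs: a fixed-length code whose encoder sees only the CSI.

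### E. Gap Analysis

**Remark 2 (Extreme distortions):** If $D\ge D_{\max}$, reproducing everything by zero shows that $R^\star$, $R_{\mathbf h|C}$, and $R_{\rm cond}$ all vanish. If $D=0<D_{\max}$, monotonicity makes each of them at least $r(\mu)$ for every $\mu>0$. They are then infinite, which is the case $\mu=0$ of (2). Theorems 2 and 3 therefore hold for all $D\ge0$.

**Corollary 1 (Vanishing gap).** *The bounds (1) hold for every $D\ge0$. The label term satisfies*

$$0\le\frac{H(C)}{\tau N}\le\frac{\ln K}{\tau N},$$

*so it tends to zero as $N\to\infty$ with $K$ and $\tau$ fixed.*

*Proof.* Theorems 2 and 3 give (1). By Jensen's inequality, $H(C)=\mathbb E\ln(1/\pi_C)\le\ln\mathbb E[1/\pi_C]=\ln K$. ∎

## VI. Conclusion

We have proved the RD characterization of Gaussian-mixture CSI in [1] directly from the definition of a feedback code. The kernel (3) has mean at most one at every reconstruction point, which gives the converse. It is also the likelihood ratio of the splitting $X=Y+Z$, which gives achievability by symmetry. Its one parameter is the global water level, and the label entropy is the cost of sharing a codebook among state sequences in proportion to their probabilities.

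Like the bounds in [1], these results concern optimal long block codes. They do not quantify the further loss from scalar quantization and estimated labels in a practical codec.

## References

[1] B. Park, Y. Park, C. Park, and N. Lee, "Fundamental limits of CSI compression in FDD massive MIMO," arXiv:2603.14325, 2026.

[2] R. M. Gray, "Conditional rate-distortion theory," Stanford Electronics Laboratories, Tech. Rep. 6502-2, 1972.

[3] R. M. Gray, "A new class of lower bounds to information rates of stationary sources via conditional rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

[4] B. Park, C. Park, Y. Park, and N. Lee, "PrismQuant: Rate-distortion-optimal vector quantization for Gaussian-mixture sources," arXiv:2605.15507, 2026.

[5] A. Enttsel and V. Corlay, "Semantic compression via adaptive transform coding," arXiv:2604.26492, 2026.

[6] W. Wang and D. Gündüz, "Rate-distortion theory of Gaussian mixtures via posterior label sampling," arXiv:2610.15549, 2026.

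[7] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[8] T. Berger, *Rate Distortion Theory: A Mathematical Basis for Data Compression*. Prentice-Hall, 1971.

[9] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, 1974.

[10] I. Kontoyiannis, "Pointwise redundancy in lossy data compression and universal lossy data compression," *IEEE Trans. Inf. Theory*, vol. 46, no. 1, 2000.

[11] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

[12] S.-Q. Le, V. Y. F. Tan, and M. Motani, "Second-order coding rates for conditional rate-distortion," arXiv:1410.2687, 2014.

[13] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[14] N. Elkayam and M. Feder, "One shot approach to lossy source coding under average distortion constraints," arXiv:2001.03983, 2020.

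[15] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616, 2018.
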